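\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ey}{\mathbf{e}_y}

\title{A Direct Proof of Sobolev Regularity for a Principal--Agent Problem with Separable Effort Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian and Qiao proved that the value function of a multidimensional principal-agent control problem belongs to $W^{2,1}_{\infty,loc}$. Their model has constant diagonal volatility, separable effort costs with convex and log-concave marginals, an agent whose marginal utility is bounded above and away from zero, and a principal with bounded absolute risk aversion. We give a short proof of their theorem, under their assumptions and for their class of unbounded, output-adapted controls. Taylor's formula and Jensen's inequality show that a change in the initial state or in the horizon costs no more than a suitable change in the utility promised to the agent. Together with concavity, this bounds the gradient, the Hessian and the time derivative of the value function by a multiple of the marginal cost of promised utility. The proof needs no added noise, no dynamic programming, no theory of parabolic equations and no bound on the optimal effort.
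\end{abstract}

\section{Introduction}

A principal who sees the output of a project, but not the effort behind it, can motivate an agent only by making pay depend on output. Holmstr\"om and Milgrom \cite{HM} posed this problem in continuous time. Through the work of Sannikov \cite{San} and of Cvitani\'c et al.\ \cite{CPT}, it is now treated as a stochastic control problem for the output and the utility promised to the agent.

The same Brownian motion drives both state variables, and the control enters the volatility of the second. The Hamilton--Jacobi--Bellman (HJB) equation is therefore degenerate and fully nonlinear, and one cannot rely on it to smooth the value function. For a one-dimensional output and a quadratic cost, Chen et al.\ \cite{CQQ} construct a classical solution from an invariant foliation of the state space.

Qian and Qiao \cite[Theorem 5.1]{QQ} treat a multidimensional output with separable nonquadratic costs, and prove that the value function $w^0$ lies in $W^{2,1}_{\infty,loc}$. They add an independent noise, confine the effort to a box, and obtain a classical solution from the theory of fully nonlinear uniformly parabolic equations. Comparison principles then give derivative estimates, and these give uniform bounds on the optimal effort. The box and the noise are removed with the help of a third approximation, applied to the principal's utility. We know of no other proof of their theorem.

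We prove the theorem directly under their hypotheses, recalled in Assumptions \ref{as:agent}--\ref{as:principal}. The idea is to measure every perturbation by a shift of the promised utility $y$. A fair gamble $\pm h$ on the initial state, with $\|h\|\le1$, costs the principal no more than raising $y$ by $C\|h\|^2$. An extra period of length $\delta$ costs her no more than raising $y$ by $C\delta$, since she can ask for no effort in that period. It gains her no more than lowering $y$ by $C\delta$, since the cost of effort is superlinear. The constant in these comparisons does not depend on the control, so they pass to the value function. Combined with concavity, they give
\[
|w^0_t|+\|\nabla w^0\|+\|\nabla^2w^0\|\le C|w^0_y|\qquad\text{almost everywhere.}
\]
In particular, the time derivative is estimated without the HJB equation, which is why we need no bound on the optimal effort. Such a bound, for the maximizer in the HJB operator at $w^0$, follows afterwards (Corollary \ref{cor:effort}). The regularized problems of \cite{QQ} do not appear, and we do not reprove the results about them.

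Several ingredients are borrowed. The proof of concavity, by averaging marginal costs, is that of \cite[Remark 1 and Lemma 2]{QQ}; we repeat it in full. That all spatial derivatives up to order two are controlled by one first derivative was found, for the regularized problem, in the proof of \cite[Proposition 1]{QQ}. It is classical to get a one-sided bound on second differences by using one control from nearby initial states, and to pair it with convexity; see Krylov \cite{Kry}, Yong and Zhou \cite{YZ}, and de Feo et al.\ \cite{dFSW}. Approximation by step controls is also classical \cite{Kry}. Our Lemma \ref{lem:loss}(ii) is a version of Pratt's estimate of the risk premium \cite{Pratt}.

Section \ref{sec:setup} describes the model. Section \ref{sec:step} proves the estimates for step controls. Section \ref{sec:reg} shows that step controls give the original value and deduces the theorem. Section \ref{sec:concl} concludes, and the appendices contain the remaining proofs.

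\section{Model setup}\label{sec:setup}

Subsection \ref{sub:PA} lists the data and the assumptions of \cite{QQ}, and Subsection \ref{sub:control} defines the value function. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

\subsection{Principal-agent problem}\label{sub:PA}

The output is a $d$-dimensional process on $[0,T]$. Its drift is the agent's effort $\lambda\in[0,\infty)^d$, and its volatility is $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with all $\sigma_i\ne0$. The agent bears the running cost $c(\lambda)$ and values the terminal payment by $U_A$. The principal receives the liquidation value $\ell$ of the output, makes the payment, and values the remainder by $U_P$. The functions $U_A^{-1},U_P:\R\to\R$ and $\ell:\R^d\to\R$ are of class $C^2$, and $c_A,c_\ell,c_P$ are positive constants.

\begin{assumption}\label{as:agent}
$1/c_A<(U_A^{-1})'<c_A$ and $0\le(U_A^{-1})''\le c_A$.
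\end{assumption}

\begin{assumption}\label{as:cost}
$c(\lambda)=\sum_{i=1}^dc_i(\lambda_i)$, where $c_i\in C^2([0,\infty))$ and $c_i(0)=c_i'(0)=c_i''(0)=0$. On $(0,\infty)$ we have $c_i'>0$, $c_i''>0$ and $c_i^{(3)}\ge0$. Moreover,
\[
\text{\rm(a)}\ \log c_i'\text{ is concave on }(0,\infty),\qquad
\text{\rm(b)}\ \lim_{r\to\infty}r^{-1}\log c_i'(r)=0.
\]
\end{assumption}

\begin{assumption}\label{as:liq}
$\ell_{x_i}\ge1/c_\ell$ for every $i$, $\ -c_\ell\mathbf I\preceq\nabla^2\ell\preceq0$, and $|\ell(x)|\le c_\ell(\|x\|+1)$.
\end{assumption}

\begin{assumption}\label{as:principal}
$U_P\le0$, $U_P'>0$, and $0\le-U_P''\le c_PU_P'$.
\end{assumption}

These assumptions are in force throughout. Each $c_i'$ is convex, strictly increasing and zero at the origin, so it is a bijection of $[0,\infty)$. In particular, $c$ grows superlinearly.

\subsection{The associated control problem}\label{sub:control}

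The coefficients do not depend on time, so we regard the problem on $[t,T]$ as a problem on $[0,T-t]$. Let $B$ be a standard $d$-dimensional Brownian motion with augmented filtration $(\F_s)$. Let $\mathcal A$ be the set of progressively measurable processes $\lambda$ with values in $[0,\infty)^d$ such that
\begin{equation}\label{eq:int}
\E\int_0^T\big(\|\lambda_r\|^2+c(\lambda_r)^2+\|\nabla c(\lambda_r)\|^2\big)\,dr<\infty.
\end{equation}
Controls on a shorter interval are extended by zero. Starting from $p=(x,y)\in\R^d\times\R$, the output and the promised utility at time $s$ are $p+Z^\lambda_s$, where
\begin{equation}\label{eq:state}
Z_s^\lambda=\Big(\int_0^s\lambda_r\,dr+\sigma B_s,\ \ \int_0^sc(\lambda_r)\,dr+\int_0^s\nabla c(\lambda_r)^\top\sigma\,dB_r\Big).
\end{equation}
For a given process $\lambda$, the increment $Z^\lambda$ does not depend on $p$. We write the principal's objective as a loss:
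\[
g(x,y)=-U_P\big(\ell(x)-U_A^{-1}(y)\big),\qquad J(p,s;\lambda)=\E\,g(p+Z_s^\lambda)\in[0,\infty].
\]

As in \cite{QQ}, a control is admissible if it satisfies \eqref{eq:int}, is optional for the augmented filtration of its own output, and gives a strong solution of the state equation. We denote this class by $\mathcal A^0(p,t)$. A strong solution is adapted to $(\F_s)$, so $\mathcal A^0(p,t)\subset\mathcal A$. The value function is
\[
w^0(p,t)=-\inf_{\lambda\in\mathcal A^0(p,t)}J(p,T-t;\lambda).
\]
Its HJB equation, which we need only to state Corollary \ref{cor:effort}, is
\begin{equation}\label{eq:HJB}
\begin{split}
w_t+\tfrac12\Tr[\sigma\sigma^\top w_{xx}]+\sup_{\lambda\in[0,\infty)^d}\Big\{&[\sigma\sigma^\top\nabla c(\lambda)]^\top w_{xy}+\tfrac12\|\sigma^\top\nabla c(\lambda)\|^2w_{yy}\\
&+\lambda^\top w_x+c(\lambda)w_y\Big\}=0.
\end{split}
\end{equation}

Let $\ey=(0,\dots,0,1)\in\R^{d+1}$. Our first lemma bounds the effect of a perturbation of the state by that of a shift along $\ey$. Its proof is in Appendix \ref{app:loss}.

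\begin{lemma}\label{lem:loss}
The function $g$ is positive, convex, decreasing in each $x_i$ and strictly increasing in $y$. There is a constant $K>0$ such that the following hold for all $p\in\R^{d+1}$.
\begin{enumerate}
\item[(i)] For all $h\in\R^{d+1}$, we have $g(p+h)\le g(p+K\|h\|\ey)$ and $g(p+h)\le e^{K^2\|h\|}g(p)$.
\item[(ii)] If $\xi$ is a random vector with mean zero and $\pi(\xi):=K\,\E[\|\xi\|^2e^{K\|\xi\|}]<\infty$, then
\[
\E\,g(p+\xi)\le g\big(p+\pi(\xi)\ey\big).
\]
\end{enumerate}
\end{lemma}

The second lemma does the same for the passage of time. Its proof is in Appendix \ref{app:time}.

\begin{lemma}\label{lem:time}
There is a constant $L>0$ with the following property. Let $p\in\R^{d+1}$, $\lambda\in\mathcal A$ and $s,\delta\in[0,T]$, and let $\tau$ be a stopping time with $0\le s-\tau\le\delta$. Then
\begin{equation}\label{eq:lower}
\E[g(p+Z_s^\lambda)\mid\F_\tau]\ge g(p+Z_\tau^\lambda-L\delta\ey).
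\end{equation}
If $\lambda=0$ on $(\tau,s]$, then also
\begin{equation}\label{eq:upper}
\E[g(p+Z_s^\lambda)\mid\F_\tau]\le g(p+Z_\tau^\lambda+L\delta\ey).
\end{equation}
\end{lemma}

\section{Restriction to step controls}\label{sec:step}

To prove concavity we must average two controls. It is not evident that an average of admissible controls is adapted to its own output, so we first work with a smaller class. Let $\mathcal S\subset\mathcal A$ consist of the processes
\begin{equation}\label{eq:step}
\lambda=\sum_{j=0}^{n-1}\eta_j\mathbf 1_{(s_j,s_{j+1}]},\qquad 0=s_0<\dots<s_n=T,
\end{equation}
where the grid is deterministic and each $\eta_j$ is a bounded, $\F_{s_j}$-measurable random vector in $[0,\infty)^d$. Neither the grid nor the bound is fixed. Set
\[
v(p,s)=\inf_{\lambda\in\mathcal S}J(p,s;\lambda).
\]
The following proposition contains all the estimates that the theorem needs.

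\begin{proposition}\label{prop:est}
Let $M=Ke^K$. For $p,h\in\R^{d+1}$ and $0\le s\le s+\delta\le T$,
\begin{gather}
v(p+h,s)\le v(p+K\|h\|\ey,s),\qquad v(p+h,s)\le e^{K^2\|h\|}v(p,s),\label{eq:first}\\
v(p+h,s)+v(p-h,s)\le2v(p+M\|h\|^2\ey,s)\qquad\text{if }\|h\|\le1,\label{eq:second}\\
v(p-L\delta\ey,s)\le v(p,s+\delta)\le v(p+L\delta\ey,s).\label{eq:time}
\end{gather}
Moreover, $0<v<\infty$, and $v(\cdot,s)$ is convex.
\end{proposition}

\begin{proof}
\textbf{Step 1: Changing the initial state.} Fix $\lambda\in\mathcal S$. Apply Lemma \ref{lem:loss}(i) at the point $p+Z^\lambda_s$ and take expectations. The infimum over $\lambda$ gives \eqref{eq:first}. Next apply Lemma \ref{lem:loss}(ii) at the same point, with $\xi=\pm h$ equally likely. Since $\pi(\xi)\le M\|h\|^2$, we get
\[
v(p+h,s)+v(p-h,s)\le J(p+h,s;\lambda)+J(p-h,s;\lambda)\le2J(p+M\|h\|^2\ey,s;\lambda).
\]
The infimum over $\lambda$ gives \eqref{eq:second}.

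\textbf{Step 2: Changing the horizon.} If $\lambda\in\mathcal S$, then $\lambda\mathbf 1_{[0,s]}\in\mathcal S$. Lemma \ref{lem:time}, applied between the times $s$ and $s+\delta$, yields
\[
J(p,s+\delta;\lambda)\ge J(p-L\delta\ey,s;\lambda),\qquad
J(p,s+\delta;\lambda\mathbf 1_{[0,s]})\le J(p+L\delta\ey,s;\lambda).
\]
Taking infima proves \eqref{eq:time}. Since $v(\cdot,0)=g$, it follows that
\begin{equation}\label{eq:sandwich}
0<g(p-Ls\ey)\le v(p,s)\le g(p+Ls\ey)<\infty.
\end{equation}

\textbf{Step 3: Convexity.} Following \cite{QQ}, we express effort and cost in terms of marginal cost. Let $a_i=(c_i')^{-1}$ and $b_i=c_i\circ a_i$. These functions are continuous on $[0,\infty)$, and for $z>0$,
\begin{equation}\label{eq:ab}
a_i'(z)=\frac1{c_i''(a_i(z))},\qquad b_i'(z)=za_i'(z)=\frac1{(\log c_i')'(a_i(z))}.
\end{equation}
By Assumption \ref{as:cost}, $a_i'$ is nonincreasing and $b_i'$ is nondecreasing. Thus $a_i$ is concave and $b_i$ is convex.

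Given $\lambda^1,\lambda^2\in\mathcal S$ and $\theta\in[0,1]$, define $\lambda$ by
\[
\nabla c(\lambda)=\theta\nabla c(\lambda^1)+(1-\theta)\nabla c(\lambda^2).
\]
Each component of $\lambda$ lies between those of $\lambda^1$ and $\lambda^2$, so $\lambda\in\mathcal S$, on the union of the two grids. The concavity of $a_i$ and the convexity of $b_i$ give
\[
\lambda\ge\theta\lambda^1+(1-\theta)\lambda^2\ \text{ componentwise},\qquad c(\lambda)\le\theta c(\lambda^1)+(1-\theta)c(\lambda^2).
\]
The stochastic integral in \eqref{eq:state} is linear in $\nabla c(\lambda)$. Hence $Z^\lambda_s-\theta Z_s^{\lambda^1}-(1-\theta)Z_s^{\lambda^2}$ has nonnegative $x$-components and a nonpositive $y$-component. By the monotonicity and convexity of $g$,
\[
J\big(\theta p^1+(1-\theta)p^2,s;\lambda\big)\le\theta J(p^1,s;\lambda^1)+(1-\theta)J(p^2,s;\lambda^2)
\]
for all $p^1,p^2\in\R^{d+1}$. Taking the infimum over $\lambda^1$ and $\lambda^2$ shows that $v(\cdot,s)$ is convex.
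\end{proof}

\section[Regularity of the value function]{Regularity of the value function $w^0$}\label{sec:reg}

The restriction to step controls does not change the value. This needs an argument, because $g$ may grow exponentially while \eqref{eq:int} provides only second moments. In Appendix \ref{app:value} we truncate a given control and switch it off if the resulting state strays from the original one. Lemma \ref{lem:time} bounds the loss on that event.

\begin{proposition}\label{prop:value}
$w^0(p,t)=-v(p,T-t)$ for all $(p,t)\in\R^{d+1}\times[0,T]$.
\end{proposition}

We can now prove \cite[Theorem 5.1]{QQ}, together with a pointwise estimate. Here $\nabla$ and $\nabla^2$ act on $p=(x,y)$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:agent}--\ref{as:principal}, $w^0\in W^{2,1}_{\infty,loc}(\R^d\times\R\times[0,T])$. That is, $w^0$ and its weak derivatives $w^0_t$, $\nabla w^0$, $\nabla^2w^0$ are bounded on $D\times(0,T)$ for every ball $D\subset\R^{d+1}$. Moreover, $w^0$ is continuous, it is concave in $p$, and there is a constant $C$ such that, almost everywhere,
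\begin{equation}\label{eq:main}
|w^0_t|+\|\nabla w^0\|+\|\nabla^2w^0\|\le C|w^0_y|,\qquad |w^0|+|w^0_y|\le Ce^{C\|p\|}.
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:value}, we may work with $v$, which is convex in $p$. By \eqref{eq:first} and \eqref{eq:time}, $\log v$ is Lipschitz on $\R^{d+1}\times[0,T]$, with constant $K^2$ in $p$ and $K^2L$ in $s$. Thus $v$ is locally Lipschitz, and
\begin{equation}\label{eq:growth}
v(p,s)\le g(0)e^{K^2(\|p\|+LT)},\qquad |v_y|\le K^2v\quad\text{a.e.}
\end{equation}
At each point where $v$ is differentiable, letting $h\to0$ in \eqref{eq:first} and $\delta\to0$ in \eqref{eq:time} gives
\[
\|\nabla v\|\le Kv_y,\qquad |v_s|\le Lv_y.
\]

Let $u\in\R^{d+1}$ be a unit vector and $0<r\le1$. Convexity and \eqref{eq:second} give
\[
0\le\frac{v(p+ru,s)+v(p-ru,s)-2v(p,s)}{r^2}\le2\,\frac{v(p+Mr^2\ey,s)-v(p,s)}{r^2}.
\]
Letting $r\to0$, we obtain $0\le\partial_u^2v\le2Mv_y$ in the sense of distributions on $\R^{d+1}\times(0,T)$. So $\partial^2_uv$ is a nonnegative measure dominated by $2Mv_y\,dp\,ds$, and hence a function with values between $0$ and $2Mv_y$. By polarization, every entry of $\nabla^2v$ is a function bounded in absolute value by $2Mv_y$. Together with \eqref{eq:growth}, this proves \eqref{eq:main} and the theorem.
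\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:main} uses neither $c_i''(0)=0$ nor Assumption \ref{as:cost}(b). The theorem therefore also holds for costs such as $c_i(r)=r^2/2$ and $c_i(r)=e^r-1-r$. The H\"older continuity of the second derivatives of $U_A$, $U_P$ and $\ell$, assumed in \cite{QQ}, is not needed either.
\end{remark}

The effort bounds that \cite[Proposition 1]{QQ} establishes for the regularized problem have the following counterpart for $w^0$. We deduce it from \eqref{eq:main} in Appendix \ref{app:effort}, using all of Assumption \ref{as:cost}.

\begin{corollary}\label{cor:effort}
Under Assumptions \ref{as:agent}--\ref{as:principal}, there is a constant $\kappa>1$ such that, for almost every $(x,y,t)$, the supremum in \eqref{eq:HJB} with $w=w^0$ has a unique maximizer, and this maximizer lies in $[1/\kappa,\kappa]^d$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

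In the model of Qian and Qiao, Sobolev regularity follows from concavity and from three comparisons with a shift of the promised utility, namely \eqref{eq:first}--\eqref{eq:time}. These comparisons hold uniformly over the controls, so the degeneracy of the HJB equation and the unboundedness of its coefficients do not affect them. The argument does rely on the coefficients being independent of the state. It does not address continuity of the second derivatives or existence of an optimal contract.

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lem:loss}}\label{app:loss}

\begin{proof}
For a unit vector $u$ and $r>0$, Assumption \ref{as:liq} gives
\[
-c_\ell(\|x\|+r+1)\le\ell(x-ru)\le\ell(x)-r\nabla\ell(x)^\top u.
\]
Dividing by $r$ and letting $r\to\infty$ shows that $\|\nabla\ell\|\le c_\ell$. Hence $\Gamma(x,y)=U_A^{-1}(y)-\ell(x)$ is convex, with bounded gradient and Hessian. Since $g=-U_P(-\Gamma)$,
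\[
\nabla g=U_P'(-\Gamma)\nabla\Gamma,\qquad
\nabla^2g=-U_P''(-\Gamma)\nabla\Gamma\nabla\Gamma^\top+U_P'(-\Gamma)\nabla^2\Gamma\succeq0.
\]
This gives the convexity and the monotonicity. As $g\ge0$ is strictly increasing in $y$, it is positive. Also $U_P'(-\Gamma)\le c_Ag_y$ and $-U_P''\le c_PU_P'$, so for some constant $K$,
\begin{equation}\label{eq:gy}
\|\nabla g\|\le Kg_y,\qquad\|\nabla^2g\|\le Kg_y.
\end{equation}
The second bound implies $\|\nabla\log g_y\|\le K$, and therefore
\begin{equation}\label{eq:loggy}
e^{-K\|h\|}g_y(p)\le g_y(p+h)\le e^{K\|h\|}g_y(p).
\end{equation}

(i) By \eqref{eq:gy}, the derivative of $g$ in the direction $K\|h\|\ey-h$ is everywhere nonnegative. This is the first inequality. Since $g\ge0$, \eqref{eq:loggy} gives
\[
g(p)\ge\int_0^\infty g_y(p-r\ey)\,dr\ge g_y(p)/K.
\]
Thus $\|\nabla\log g\|\le K^2$, which gives the second inequality.

(ii) By Taylor's formula, \eqref{eq:gy} and \eqref{eq:loggy},
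\[
g(p+\xi)\le g(p)+\nabla g(p)^\top\xi+K\|\xi\|^2e^{K\|\xi\|}g_y(p).
\]
Taking expectations and then using convexity, we get $\E\,g(p+\xi)\le g(p)+\pi(\xi)g_y(p)\le g(p+\pi(\xi)\ey)$.
\end{proof}

\section{Proof of Lemma \ref{lem:time}}\label{app:time}

\begin{proof}
Let $N$ be a standard normal vector in $\R^d$, and set
\[
L=\max\Big\{\sup_{\lambda\in[0,\infty)^d}\big(K\|\lambda\|-c(\lambda)\big),\ \ K\,\E\big[\|\sigma N\|^2e^{K\sqrt T\|\sigma N\|}\big]\Big\}.
\]
This is finite because $c$ is superlinear. By \eqref{eq:int}, the stochastic integral in \eqref{eq:state} is a martingale. Hence $\E[Z_s^\lambda\mid\F_\tau]=Z^\lambda_\tau+(\alpha,\beta)$, where
\[
\alpha=\E\Big[\int_\tau^s\lambda_r\,dr\Bigm|\F_\tau\Big],\qquad
\beta=\E\Big[\int_\tau^sc(\lambda_r)\,dr\Bigm|\F_\tau\Big]\ge K\|\alpha\|-L\delta.
\]
We apply, in turn, Jensen's inequality, the first part of Lemma \ref{lem:loss}(i) with $h=(-\alpha,0)$, and the monotonicity of $g$ in $y$:
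\begin{align*}
\E[g(p+Z_s^\lambda)\mid\F_\tau]&\ge g\big(p+Z_\tau^\lambda+(\alpha,\beta)\big)\\
&\ge g\big(p+Z^\lambda_\tau+(\beta-K\|\alpha\|)\ey\big)\ge g(p+Z_\tau^\lambda-L\delta\ey).
\end{align*}
This is \eqref{eq:lower}.

If $\lambda=0$ on $(\tau,s]$, then $Z^\lambda_s-Z^\lambda_\tau=(\sigma(B_s-B_\tau),0)$, because $c(0)=0$ and $\nabla c(0)=0$. Given $\F_\tau$, this increment has the law of $\xi=(\sqrt r\,\sigma N,0)$ with $r=s-\tau\le\delta$. Since $\pi(\xi)\le L\delta$, Lemma \ref{lem:loss}(ii) gives \eqref{eq:upper}.
\end{proof}

\section{Proof of Proposition \ref{prop:value}}\label{app:value}

\begin{proof}
Fix $(p,t)$, put $s=T-t$, and write $J(\lambda)=J(p,s;\lambda)$. Since $\mathcal A^0(p,t)\subset\mathcal A$, it suffices to show that step controls are admissible and that $v(p,s)\le J(\lambda)$ for every $\lambda\in\mathcal A$.

\textbf{Step 1: Step controls are admissible.} Let $\lambda$ be as in \eqref{eq:step}, and let $X$ be its output, which is adapted to $(\F_r)$. For $r\in[s_j,s_{j+1}]$,
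\[
B_r=B_{s_j}+\sigma^{-1}\big(X_r-X_{s_j}-(r-s_j)\eta_j\big).
\]
If the augmented filtrations of $X$ and $B$ agree up to time $s_j$, then $\eta_j$ is a function of the output up to $s_j$, and the formula shows that they agree up to $s_{j+1}$. By induction they agree on $[0,T]$. So $\lambda$ is predictable for the filtration of $X$, and \eqref{eq:state} gives a strong solution.

\textbf{Step 2: Bounded controls.} Suppose that $\lambda\in\mathcal A$ takes values in $[0,k]^d$. Every bounded progressively measurable process is a limit in $L^2(dr\otimes d\mathbb P)$ of bounded adapted step processes \cite[Chapter 3, Lemma 2.4]{KS}. Projecting these onto $[0,k]^d$, we obtain $\lambda^n\in\mathcal S$ with values in $[0,k]^d$ that converge to $\lambda$ in the same sense. Since $c$ and $\nabla c$ are Lipschitz on this box, $Z_s^{\lambda^n}\to Z_s^\lambda$ in $L^2$.

The integrands in \eqref{eq:state} are bounded uniformly in $n$, so $\sup_n\E\exp(2K^2\|Z_s^{\lambda^n}\|)<\infty$. By Lemma \ref{lem:loss}(i), the variables $g(p+Z_s^{\lambda^n})$ are bounded in $L^2$, and hence uniformly integrable. Therefore $v(p,s)\le\lim_nJ(\lambda^n)=J(\lambda)$.

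\textbf{Step 3: General controls.} Let $\lambda\in\mathcal A$. We may assume that $G=g(p+Z_s^\lambda)$ is integrable. Write $\lambda\wedge k$ for the componentwise minimum, and set
\[
\Delta^k=Z^{\lambda\wedge k}-Z^\lambda,\qquad
\tau_k=\inf\{r:\|\Delta^k_r\|\ge1\}\wedge s,\qquad
\mu^k=(\lambda\wedge k)\mathbf 1_{[0,\tau_k]}.
\]
Since $c_i$ and $c_i'$ are nonnegative and increasing, \eqref{eq:int}, dominated convergence and Doob's inequality give $\E\sup_{r\le s}\|\Delta_r^k\|^2\to0$. In particular, $\mathbb P(\tau_k<s)\to0$. On $[0,\tau_k]$ we have $Z^{\mu^k}=Z^\lambda+\Delta^k$ and, by continuity, $\|\Delta^k\|\le1$.

On the event $\{\tau_k=s\}$, Lemma \ref{lem:loss}(i) gives $g(p+Z_s^{\mu^k})\le e^{K^2(\|\Delta^k_s\|\wedge1)}G$. For the complementary event, which belongs to $\F_{\tau_k}$, we use \eqref{eq:upper} for $\mu^k$, then Lemma \ref{lem:loss}(i), then \eqref{eq:lower} for $\lambda$. With $C_0=e^{K^2(1+2LT)}$, this gives
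\begin{align*}
\E[g(p+Z_s^{\mu^k})\mid\F_{\tau_k}]&\le g(p+Z_{\tau_k}^{\mu^k}+LT\ey)\\
&\le C_0\,g(p+Z_{\tau_k}^{\lambda}-LT\ey)\le C_0\,\E[G\mid\F_{\tau_k}].
\end{align*}
As $\mu^k$ is bounded, Step 2 now yields
\[
v(p,s)\le J(\mu^k)\le\E\big[e^{K^2(\|\Delta_s^k\|\wedge1)}G\big]+C_0\,\E\big[G\,\mathbf 1_{\{\tau_k<s\}}\big].
\]
By dominated convergence, the right-hand side tends to $\E\,G=J(\lambda)$.
\end{proof}

\begin{remark}
The value is the same if controls on $[t,T]$ may also depend on the Brownian path before $t$. This adds to $\F_0$ a $\sigma$-field independent of $B$. Steps 2 and 3 still reduce the problem to step controls. Freezing the earlier path turns such a control into an element of $\mathcal S$, so its expected loss is at least $v(p,s)$ by Fubini's theorem.
\end{remark}

\section{Proof of Corollary \ref{cor:effort}}\label{app:effort}

\begin{proof}
For $r>2LT$, \eqref{eq:sandwich} gives $v(p-r\ey,s)<v(p,s)$. By convexity, $m:=-w^0_y>0$ almost everywhere. Assumptions \ref{as:agent} and \ref{as:liq} give $c_Ac_\ell\,g_{x_i}+g_y\le0$. This says that $g$ is nonincreasing in a fixed direction, a property that passes to $J$ and to $v$. With \eqref{eq:main} and concavity, and after enlarging $C$, we have almost everywhere
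\[
m/C\le w^0_{x_i}\le Cm,\qquad|w^0_{x_iy}|\le Cm,\qquad-Cm\le w^0_{yy}\le0.
\]

Fix such a point. In the variables $z_i=c_i'(\lambda_i)$, the expression in braces in \eqref{eq:HJB} is a sum $\sum_iH_i(z_i)$ of continuous functions on $[0,\infty)$. By \eqref{eq:ab}, for $z>0$,
\[
H_i'(z)=\sigma_i^2(w^0_{x_iy}+zw^0_{yy})+a_i'(z)w^0_{x_i}-za_i'(z)m.
\]
The function $a_i'(z)>0$ is nonincreasing, $za_i'(z)$ is nondecreasing, and they cannot both be constant on an interval. Hence $H_i'$ is strictly decreasing. Moreover,
\[
-C\sigma_i^2(1+z)+a_i'(z)(1/C-z)\le H_i'(z)/m\le C\sigma_i^2+a_i'(z)(C-z).
\]
As $z\downarrow0$, the lower bound tends to $+\infty$, because $c_i''(0)=0$. By Assumption \ref{as:cost}(a) and (b), $(\log c_i')'$ decreases to zero. So $za_i'(z)\to\infty$ as $z\to\infty$, and the upper bound tends to $-\infty$. Neither bound depends on $(x,y,t)$. Thus $H_i$ has a unique maximizer, which lies in a fixed compact subset of $(0,\infty)$. The same then holds for $\lambda_i=a_i(z_i)$.
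\end{proof}

\end{document}
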